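# How Often Does Stackelberg Q-Value Iteration Converge? A Limit Law for Large Random Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-value iteration converges in every discounted Markov decision process, but in a general-sum Stackelberg game it may have no fixed point. This paper asks how often that happens. We draw a game with $n$ states, independent rewards, and $n^\alpha$ random successors per state and action pair, where $1/2<\alpha<1$. The answer is governed by $D=\det(I-\gamma\Lambda)$, for an explicit $2\times2$ matrix $\Lambda$. If $D\ge0$, the probability that a deterministic stationary Stackelberg equilibrium exists tends to $\sqrt D$. The probability that the iteration converges to the same equilibrium from every initialization tends to $D$. With that same limiting probability, the error decays geometrically after $\log^4n$ iterations, with no residual term. For logistic rewards and two actions per player, $D=1-\frac{10}{27}(\gamma+\gamma^2)$, so all discount factors are covered. With three actions per player, the existence probability falls to zero at $\gamma\approx0.736$.

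## I. INTRODUCTION

Dynamic programming underlies much of reinforcement learning. For one agent, or two agents with opposite rewards, the Bellman operator is a contraction and value iteration converges [2]. General-sum Markov games lack this property. Zinkevich, Greenwald, and Littman [3] constructed turn-taking games in which value iteration cycles, and studied random games experimentally.

The difficulty persists when one agent leads and the other follows. Bucarey et al. [4], who let the leader randomize, established fixed points for special classes such as team games and gave counterexamples in general. Jeong and Lee [1] analyzed deterministic Stackelberg Q-value iteration as a switching system. Under an $\epsilon$-relaxed best-response condition, they bounded its distance from an equilibrium $Q_*$ by $(6\gamma^k+3\epsilon)/(1-\gamma)$. This bound presupposes $Q_*$ and does not tend to zero. Neither the sufficient conditions nor the counterexamples describe a typical game.

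For normal-form games, the corresponding question is classical. The number of pure Nash equilibria of a large random game is asymptotically Poisson with mean one [5], [6], and convergence probabilities of best-response dynamics have been studied [7]. We know of no comparable limit law for general-sum Markov games with many states.

This paper makes three contributions. (i) Below an explicit critical discount factor, we find the limiting distribution of the number of equilibria and the probability of convergence from every initialization. At the critical value, the existence probability tends to zero. Above it, we prove only an upper bound. (ii) Below the critical value, uniqueness of the equilibrium implies, with high probability, a global finite-time bound without residual error. (iii) We show that in the same range, when an equilibrium exists, the long-run dynamics reduce to copying bits around a few short loops.

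Counting fixed points through loops comes from random Boolean networks [8]. In particular, Marcus et al. [9] obtain a distribution of the same form for frozen sparse networks. The main work here is the reduction to loops, since our variables are real and each depends on polynomially many others. We use a Kac–Rice change of variables [10], planting in the spirit of [11], and comparison systems inspired by [1], [12].

## II. PRELIMINARIES AND PROBLEM FORMULATION

**Stackelberg Q-value iteration.** Let $\mathcal S=\{1,\dots,n\}$. The leader (player 1) and follower (player 2) have $A\ge2$ and $B\ge2$ actions, and $\mathcal X$ is the set of action pairs. For a stage game $z\in(\mathbb R^2)^{\mathcal X}$, put
$$b(a)=\arg\max_b z^2(a,b),\qquad a_*=\arg\max_a z^1(a,b(a)),$$
with ties resolved by a fixed order on $\mathcal X$. Its *outcome* is $\pi(z)=(a_*,b(a_*))$, and its value is $v(z)=z(\pi(z))\in\mathbb R^2$. Adding a constant vector to all entries does not affect the outcome. With $\pi$ and $v$ applied state by state, the iteration of [1] is
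$$Q_{k+1}=r+\gamma Pv(Q_k),\qquad 0<\gamma<1.\tag{1}$$
An *equilibrium* is a fixed point of (1), and $N$ denotes the number of equilibria.

For $\sigma:\mathcal S\to\mathcal X$, define $(M_\sigma Q)(s)=Q(s,\sigma(s))$, $P_\sigma=M_\sigma P$, and $Q^\sigma=(I-\gamma PM_\sigma)^{-1}r$. If $r$ has a density given $P$, then almost surely no $Q^\sigma$ has a tie. A convergent trajectory uses some $\sigma$ infinitely often, so its limit is $Q^\sigma$. Its outcomes are then eventually constant, and its limit is an equilibrium.

**Random games.** We use an equal-weight version of the Garnet model [13]. All parameters except $n$ and $d$ are fixed as $n\to\infty$.

**Assumption 2.1.**

1. The rewards $r^i(s,x)$ are independent with a positive $C^4$ density $f$. For some $C$, $f(u)\le Ce^{-|u|/C}$ and $|f^{(j)}(u)|\le C(1+|u|)^Cf(u)$ for $j\le4$.
2. Independently, each row $(s,x)$ samples $d=\lceil n^\alpha\rceil$ successors uniformly with replacement, where $1/2<\alpha<1$. Their empirical distribution is $P(\cdot\mid s,x)$.

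Gaussian and logistic densities qualify. We write $\omega$ for the array of samples.

**Definition 2.1.** Let $g\le g_2$ be the two smallest of the distances $|z^i(x)-z^i(y)|$, over players $i$ and unordered pairs $x\ne y$. Write $g=z^\iota(x_+)-z^\iota(x_-)$, and call these two entries the *closest pair*. Let $\pi'$ be the outcome after their ranks are exchanged. The stage game is *pivotal* if $\pi'\ne\pi$, and its *jump* is $\Delta=z(\pi')-z(\pi)\in\mathbb R^2$.

**Notation.** Unmarked norms are sup norms, and "w.h.p." means with probability tending to one. The symbol $L$ denotes a sufficiently large power of $\log n$ and may change between occurrences. Set
$$\delta=\min\{\alpha-\tfrac12,\tfrac18\},\qquad \eta=n^{-\delta/2},\qquad W=P-\tfrac1n\mathbf 1\mathbf 1^T.$$

## III. THE JUMP MATRIX AND A PLANTED EQUILIBRIUM

We first describe stage games that are close to a tie.

**Lemma 3.1.** Let $z$ have independent entries with density $f$. For some $c,C>0$ and all $u>0$,
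$$\mathbb E[e^{c\|z\|};g\le u]\le Cu,\qquad \mathbb E[e^{c\|z\|};g_2\le u]\le Cu^2.\tag{2}$$
There are finite measures $\mu_{ixy}$ on $\mathbb R^2$ such that, as $u\downarrow0$,
$$u^{-1}\mathbb P\big(\text{pivotal},\ (\iota,x_+,x_-)=(i,x,y),\ (g/u,\Delta)\in\cdot\big)\to\mathrm{Leb}\otimes\mu_{ixy}$$
weakly on $[0,R]\times\mathbb R^2$ for every $R$.

*Proof.* For small $c$, the function $e^{c|\cdot|}f$ is bounded and integrable. Summing over the possible close pairs and integrating out one or two entries gives (2). Next substitute $z^i(x)=z^i(y)+uu'$, with $0<u'\le R$. For almost every value of the other entries and all small $u$, this pair is the closest and the rankings are fixed. Moreover, $\Delta$ converges. Dominated convergence finishes the proof. ∎

Put $\mu_i=\sum_{x\neq y}\mu_{ixy}$ and define the *jump matrix*
$$\Lambda_{ij}=\int|\Delta^j|\,d\mu_i .$$
It measures how much player $j$'s value jumps at player $i$'s indifferences. Let $F$ be the distribution function of $f$, and let $a_k=k(k-1)\int f^2F^{k-2}$. Let $G$ be the distribution function with density $B(B-1)f^2F^{B-2}/a_B$.

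**Lemma 3.2.**
$$\Lambda=\begin{bmatrix}0&2a_A\int F^B(1-F^B)\\[1mm] 2Aa_B\int F^A(1-F)&\ \ 2\frac{A-1}{A+1}a_B\int(G+F^B-2GF^B)\end{bmatrix}.$$

*Proof.* The two largest of $k$ samples lie within $u$ of each other with probability $(a_k+o(1))u$. The numbers $z^1(a,b(a))$ are independent samples from $f$, independent of $z^2$.

A pivotal leader tie involves the two largest of these numbers. It leaves the leader's value unchanged and moves the follower between two independent maxima of $B$ samples. This gives the first row.

A pivotal follower tie involves the two best replies to some action. Ties between best replies have total intensity $Aa_B$. Exchanging the replies replaces the leader's payoff $X$ by an independent copy $X'$. If $Z$ is the best payoff from the other actions, then
$$\mathbb E|\max(X,Z)-\max(X',Z)|=2\textstyle\int F^A(1-F).$$
The follower's value jumps when $Z$ lies between $X$ and $X'$, which has probability $2(A-1)/(A(A+1))$. It then moves between independent variables with distribution functions $G$ and $F^B$. ∎

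Thus $\Lambda$ is irreducible and has negative determinant. Let $\lambda$ be its Perron eigenvalue and $w>0$ a corresponding right eigenvector. Then $D=\det(I-\gamma\Lambda)$ is positive exactly when $\gamma<\gamma_c:=1/\lambda$.

Next we generate an equilibrium first and the rewards afterward. Given an array $q$ of stage games and samples $\omega$, set
$$r=q-\gamma Wv(q),\qquad Q_*=q+\frac{\gamma}{1-\gamma}\,\frac1n\sum_sv(q(s)).\tag{3}$$
Substitution shows that $Q_*$ is an equilibrium. Conversely, each equilibrium $Q$ of a game arises from exactly one $q$, namely $q=Q-\frac\gamma n\sum_sv(Q(s))$. From now on $\sigma=\pi(q)$, and $g(s),\Delta(s),\ldots$ refer to $q(s)$.

Let $\mathbb P_0$ be the law under which $q$ has independent entries with density $f$ and $\omega$ is independent and uniform. Call another law *nearly independent* if $q$ has the same marginal and, given $q$, the rows of $\omega$ are independent with densities uniformly $1+o(\eta)$ relative to the uniform law.

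**Lemma 3.3.** Under a nearly independent law, the following hold w.h.p.

(a) $\|q\|=O(\log n)$, $\min_sg(s)\ge1/(n\log n)$, $\min_sg_2(s)\ge1/(\sqrt n\log n)$, and all entries of $P$ are at most $(\log n)/d$.

(b) $\operatorname{tr}P_\sigma=1+o(1)$, and all entries of $PP_\sigma^j$ equal $(1+o(\eta))/n$, uniformly in $j\ge1$.

(c) The set $\mathcal G=\{s:g(s)\le2\eta\}$ has $O(\eta n)$ elements and mass $O(\eta)$ under every row of $P$.

(d) For every $u\in\mathbb R^n$ with $\|u\|\le\log^2n$, at most $\eta d$ entries of $Wu$ exceed $\eta$ in absolute value.

*Proof.* Given $q$, tail bounds for a uniform row remain valid up to a factor two. Parts (a) and (c) follow from Assumption 2.1, (2), binomial tail bounds, and union bounds.

For (b), condition on $q$ and truncate the entries of $P$ at $(\log n)/d$. The truncation has an effect with superpolynomially small probability. By Bernstein's inequality, the trace and all column sums of $P_\sigma$ equal $1+o(\eta)+O(L/\sqrt d)$.

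The entry $(s,x;t)$ of $PP_\sigma$ is the average of $P_\sigma(t\mid y)$ over the $d$ successors $y$ of $(s,x)$. Terms with $y=s$ contribute at most $L/d^2$. Discard them and condition on the rows at the other states. For uniform $y$, the summand is at most $L/d$ and has mean $(1+o(\eta))/n$. Bernstein's inequality bounds the deviation by
$$L/(d\sqrt n)+L/d^2=o(\eta/n),$$
with superpolynomially small failure probability. This proves the case $j=1$. For $j\ge2$, the rows of $PP_\sigma^j$ are convex combinations of rows of $P_\sigma^2=M_\sigma PP_\sigma$.

For (d), round $u$ to a grid of mesh $\eta/4$, which changes $Wu$ by at most $\eta/2$. Hoeffding's inequality and row independence bound the failure probability by
$$e^{O(n\log n)}\big(Cn\,e^{-\eta^2d/L}\big)^{\eta d}.$$
This tends to zero because $\eta^3d^2\ge n^{1+\delta/2}$. ∎

**Lemma 3.4 (planting).** There is a nearly independent law $\tilde{\mathbb P}$ such that, uniformly over properties $\mathcal E$ of the game,
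$$\mathbb P(\mathcal E,\ N\ge1)=\tilde{\mathbb E}[\mathbf 1_{\mathcal E}/N]+o(1).\tag{4}$$
The left side refers to Assumption 2.1 and the right side to the game (3).

*Proof.* Let $\Omega=\{\|q\|\le\log^2n\}$. In the original model $\|r\|=O(\log n)$ w.h.p., and then every equilibrium corresponds to a point of $\Omega$.

On each region where $\sigma$ is constant, $q\mapsto r$ is linear with Jacobian
$$\mathcal J=\left(\frac{\det(I-\gamma P_\sigma)}{1-\gamma}\right)^2=\exp\Big(-2\sum_{j\ge1}\frac{\gamma^j}{j}(\operatorname{tr}P_\sigma^j-1)\Big)\le(1-\gamma)^{-2}.$$
Here we used that subtracting $\frac1n\mathbf 1\mathbf 1^T$ from $P_\sigma$ replaces one eigenvalue $1$ by $0$. Put $\varphi=f\otimes f$, $h=\gamma Wv(q)$, and
$$\rho_{sx}=\varphi(q(s,x)-h(s,x))/\varphi(q(s,x)).$$
Give each equilibrium weight $1/N$ and change variables. This yields
$$\mathbb P(\mathcal E,N\ge1)=\mathbb E_0\Big[\mathbf 1_\Omega\frac{\mathbf 1_{\mathcal E}}N\,\mathcal J\prod_{s,x}\rho_{sx}\Big]+o(1).\tag{5}$$

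Fix $q\in\Omega$. Each $h(s,x)$ averages $d$ independent centered vectors bounded by $L$, with a common covariance $\Sigma$. Its third and fourth moments are $O(L/d^2)$. Also $|\log\rho_{sx}|\le L\|h(s,x)\|$, and $\|h(s,x)\|>d^{-1/4}$ has probability at most $4e^{-\sqrt d/L}$. Taylor expansion therefore gives
$$Z_{sx}:=\mathbb E_0[\rho_{sx}\mid q]=1+\frac1{2d}\Big\langle\Sigma,\frac{\nabla^2\varphi}{\varphi}(q(s,x))\Big\rangle+O(L/d^2).$$
Consequently,
$$\Big|\log\prod Z_{sx}\Big|\le L\|Y\|/d+o(1),\qquad Y=\sum_{s,x}\frac{\nabla^2\varphi}{\varphi}(q(s,x)).$$
Given $\Omega$, the summands of $Y$ are independent and bounded by $L$. Their means are superpolynomially small, since $\int\nabla^2\varphi=0$. By Hoeffding's inequality, $L\|Y\|/d$ has Gaussian tails at scale $L\sqrt n/d\to0$. Hence $\mathbf 1_\Omega\prod Z_{sx}\to1$ in $L^1(\mathbb P_0)$.

Replace $\rho_{sx}$ by $1$ when $q\notin\Omega$ or $\|h(s,x)\|>d^{-1/4}$, and normalize it conditionally on $q$. The resulting row densities are $1+O(Ld^{-1/4})=1+o(\eta)$, and they define $\tilde{\mathbb P}$. On $\Omega$, the replacement has superpolynomially small $L^1$ cost per row. Thus $\mathbf 1_\Omega\prod\rho_{sx}\,d\mathbb P_0$ is within $o(1)$ of $\tilde{\mathbb P}$ in total variation. Finally, $\mathcal J$ is bounded and tends to one in $\tilde{\mathbb P}$-probability by Lemma 3.3(b). So (5) gives (4). ∎

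## IV. FINITE-TIME ANALYSIS IN RANDOM STACKELBERG GAMES

Until the statement of Theorem 4.1, we work under $\tilde{\mathbb P}$. Since $\mathcal J>0$, the rewards still have a density given $P$. Pathwise statements are made on the event of Lemma 3.3, for large $n$.

### A. Upper and Lower Comparison Systems for the Jumps

Let $\|Q_0\|\le n$ and $\tau=\lceil3\log n/\log(1/\gamma)\rceil$, so that $\|Q_k\|=O(\log n)$ for $k\ge\tau$. Define
$$U_k=\{s:\pi(Q_k(s))\ne\sigma(s)\},\qquad J_k=v(Q_k)-M_\sigma Q_k.$$
The vector $J_k$ vanishes outside $U_k$, and
$$Q_{k+1}-Q_*=\gamma PM_\sigma(Q_k-Q_*)+\gamma PJ_k.\tag{6}$$
Unroll (6) for $\tau$ steps. The remainder is $O(n^{-2})$. By Lemma 3.3(b), each term $\gamma^{j+1}PP_\sigma^jJ_{k-j}$ with $j\ge1$ is constant up to an error $o(\eta/n)\gamma^j\|J_{k-j}\|_1$. We can therefore write $Q_{k+1}=q+c_{k+1}+e_{k+1}$, where $c_{k+1}\in\mathbb R^2$ does not affect outcomes and
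$$\|e_{k+1}-\gamma PJ_k\|\le\frac\eta n\Big(1+\max_{0\le j<\tau}\|J_{k-j}\|_1\Big).\tag{7}$$

Fix a small $\beta>0$. Consider arrays $H=(H^{i,\pm}(s))$ with entries in $\beta\mathbb Z_{\ge0}$. We say that $H$ *encloses* $J$ if $-H^{i,-}\le J^i\le H^{i,+}$ for both $i$. Define radii
$$b^{i,\pm}(s,x)=\min\Big\{\beta,\ \gamma(PH^{i,\pm})(s,x)+\frac\eta n(1+\|H\|_1)\Big\}.\tag{8}$$
They specify a box of stage games $q(s)+e$, with $-b^{i,-}(s,x)\le e^i(x)\le b^{i,+}(s,x)$. Let $\Phi(H)(s)$ be the least element of $(\beta\mathbb Z_{\ge0})^4$ enclosing
$$q(s,y)-q(s,\sigma(s))+[-2\beta,2\beta]^2$$
for every outcome $y\ne\sigma(s)$ attained in this box. It is zero exactly when there is no such outcome. Define $H_0$ in the same way with all radii equal to $\beta$, and set $H_{j+1}=\Phi(H_j)$.

**Proposition 4.1.** The sequence $H_j$ is nonincreasing. For $k\ge(j+3)\tau$, $H_j$ encloses $J_k$ and $U_k\subseteq\operatorname{supp}H_j$.

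*Proof.* The first claim follows from monotonicity of $\Phi$. Up to a constant, $Q_{k+1}-Q_*$ equals $\gamma W(v(Q_k)-v(Q_*))$. By Lemma 3.3(d), $U_k$ therefore has at most $2\eta d$ elements outside $\mathcal G$ when $k>\tau$. Parts (a) and (c) give $\|PJ_k\|\le L\eta$ and $\|J_k\|_1\le L\eta n$. Hence (7) gives $\|e_k\|\le L\eta\le\beta$ for $k\ge3\tau$, which proves the case $j=0$.

If $H_j$ encloses $\tau$ consecutive jump vectors from that time on, (7) places the next perturbation in the box (8). Induction completes the proof. ∎

Measure the width of the comparison system by
$$|H|=\sum_{s,i}w_i\big(H^{i,+}(s)+H^{i,-}(s)\big).$$

**Proposition 4.2.** Suppose $\gamma\lambda<1$ and $\beta$ is small enough. For each $p>0$ there is $K$ such that, with probability at least $1-p-o(1)$, the sequence $H_j$ reaches a fixed point $H_\infty$ with $|H_\infty|\le K$ within $O(\log^{5/2}n)$ steps.

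*Proof.* We first estimate one step from a deterministic $H$ with $|H|\ge1$. Under $\mathbb P_0$, the variables $\Phi(H)(s)$ are independent with a common law $p_H$. This law depends only on the *profile* of $H$, meaning the multiset of its nonzero values $H(s)$.

Let $\xi$ be the width of $\Phi(H)(s)$. Condition on $\omega$, and let $\bar b\le\beta$ be the largest radius at $s$. We always have $\xi\le C(1+\|q(s)\|)$. For small $\theta>0$, (2) shows that the event $g_2\le2\bar b$ contributes at most $C\theta\beta\bar b$ to the mean of $e^{\theta\xi}-1$.

Outside that event, $\xi$ vanishes unless $q(s)$ is pivotal and $g\le b^{\iota,-}(s,x_+)+b^{\iota,+}(s,x_-)$. In that case $\xi\le\sum_jw_j|\Delta^j|+C\beta$. Lemma 3.1 gives
$$\mathbb E_0[e^{\theta\xi}-1\mid\omega]\le\theta\sum_{i,\,x\ne y}\big(b^{i,-}(s,x)+b^{i,+}(s,y)\big)\Big(\int\sum_jw_j|\Delta^j|\,d\mu_{ixy}+\varepsilon\Big),$$
where $\varepsilon\to0$ as $\beta,\theta\to0$. Now $\mathbb E_0(PH^{i,\pm})(s,x)=\|H^{i,\pm}\|_1/n$ and $\Lambda w=\lambda w$. We can thus fix $\beta$, $\theta$, and $\lambda'<1$ so that, for large $n$ and all such $H$,
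$$\mathbb E_0e^{\theta\xi}\le1+\theta\lambda'|H|/n.$$
Put $\zeta=(\log n)^{-3/2}$. By Markov's inequality, for some $c>0$,
$$p_H^{\otimes n}\{H':|H'|\ge(1-\zeta)|H|\}\le e^{-c|H|}.\tag{9}$$

We next pass to $\tilde{\mathbb P}$. Let $p_H^\circ$ be the law obtained from $p_H$ by resetting the value to zero with probability $\eta$. It also satisfies (9). Given $q$, the states are independent, and each nonzero value of $\Phi(H)(s)$ has probability within a factor $1\pm\eta$ of its $\mathbb P_0$-probability. The latter depends on $q$ only through $q(s)$. Multiplying over states and integrating in $q$ gives, for $H'\le H$,
$$\tilde{\mathbb P}(\Phi(H)=H')\le e^{C\eta|H|}\prod_sp_H^\circ(H'(s)).\tag{10}$$

Call $H$ *slow* if $\Phi(H)\le H$ and $|\Phi(H)|\ge(1-\zeta)|H|$. Fix a profile of width $u\ge1$. A slow $H$ with this profile is obtained from $H'=\Phi(H)$ by adding at most $C\zeta u$ units of $\beta$ among $4n$ positions. Each $H'$ thus has at most $(4n+1)^{C\zeta u}=e^{o(1)u}$ candidates $H$, all with the same law $p_H^\circ$. Summing (10) and applying (9) shows that some array with this profile is slow with probability at most $e^{-cu/2}$.

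The sum of these bounds over all profiles is at most
$$\prod_{0\ne h\in(\beta\mathbb Z_{\ge0})^4}\big(1-e^{-c|h|/2}\big)^{-1}<\infty,$$
independently of $n$. Choose $K$ so that profiles of width at least $K$ contribute less than $p$. With probability at least $1-p$, the width $|H_j|$ then shrinks by a factor $1-\zeta$ at each step until it is below $K$. Since $|H_0|=O(n\log n)$, this takes $O(\log^{5/2}n)$ steps. Only boundedly many strict decreases can follow. ∎

### B. Reduction to Feedback Loops

For each sampled successor $t$ of $(s,x)$, draw an arc $t\to s$ labeled $x$. The arc is *active* if $q(s)$ is pivotal and adding $\gamma\Delta(t)/d$ to $q(s,x)$ reverses its closest pair. For pivotal $s$, exactly one label would make $t\to s$ active if
$$d\,g(s)<\gamma|\Delta^{\iota(s)}(t)|,\tag{11}$$
and none would otherwise. A *loop* is a directed cycle of active arcs, possibly of length one. Let $\Gamma(U)$ be the set of heads of active arcs with tails in $U$.

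Call $s$ *marginal* if $g(s)\le(\log^3n)/d$. A *core* is a set of marginal states, each of which receives an arc from the set.

**Lemma 4.1.** Fix $R$. W.h.p., every core $\mathcal C$ with at most $R$ states has the following properties.

(a) Each marginal state receives at most one arc from $\mathcal C$.

(b) If $k\ge2\tau$ and $U_j\subseteq\mathcal C$ for $k-\tau\le j\le k$, then $U_{k+1}=\Gamma(U_k)$, and the outcome on $U_{k+1}$ is $\pi'$.

(c) If $\Gamma(\mathcal C)\subseteq\mathcal C$ and $U\subseteq\mathcal C$, then some trajectory has $U_k=\Gamma^{k+1}(U)$ for all $k\ge0$, with outcome $\pi'$ on $U_k$.

*Proof.* Given $q$, any fixed number $j$ of specified arcs are present with probability $O((d/n)^j)$. The expected number of cores of size $j\le R$, with one incoming arc chosen per state, is therefore
$$O\big(n^j(L/d)^j(d/n)^j\big)\le L.$$
A further internal arc costs a factor $O(d/n)$. An outside marginal state with two incoming arcs costs $O(n(L/d)(d/n)^2)$. Both factors are polynomially small, which proves (a).

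The same count shows that, w.h.p., the two sides of (11) differ by more than $\sqrt\eta$ for every arc from such a core to a marginal state. Indeed, their difference is one of finitely many linear forms, each with a coefficient at least $d-1$ on some entry of $q(s)$, even when $t=s$. Given the other stage games, a violation has probability $O(\sqrt\eta/d)$. The expected number of violations is at most $L\sqrt\eta\to0$.

Under the hypothesis of (b), equation (7) gives $\|e_k\|,\|e_{k+1}\|=O((\log^2n)/d)$. Only marginal states can change outcome, and by Lemma 3.3(a) they can do so only through their closest pair. Hence $J_k=\Delta+O(L/d)$ on $U_k$, and
$$e_{k+1}=\gamma P(\Delta\mathbf 1_{U_k})+O(L\eta/n).$$
The error is negligible compared with both $\min_sg(s)$ and $\sqrt\eta/d$. By (a), the main term at a marginal state comes from at most one arc. The outcome there differs from $\sigma$ exactly when such an arc is present and active. This proves (b).

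For (c), take $Q_0=Q_*+\gamma P(\Delta\mathbf 1_U)$. The linear recursion (6) extends to negative times with $Q_k=Q_*$, $J_{-1}=\Delta\mathbf 1_U$, and all earlier jumps zero. The argument for (b) then applies inductively from time zero. ∎

To count loops, consider a branching process in which an individual marked $\Delta$ has children whose marks form a Poisson process of intensity $\gamma(|\Delta^1|\mu_1+|\Delta^2|\mu_2)$. Let $\chi_m(\Delta)$ be the probability that generation $m$ is empty, and define
$$\Lambda^{(m)}_{ij}=\int|\Delta^j|\chi_m\,d\mu_i,\qquad\hat\Lambda=\lim_{m\to\infty}\Lambda^{(m)}.$$
Let $C_\ell$ count loops of length $\ell$. Let $C_{\ell,m}$ count those from which no state is at distance $m$ along active arcs.

**Lemma 4.2.** Any finitely many $C_\ell$ converge jointly to independent Poisson variables with means $\gamma^\ell\operatorname{tr}(\Lambda^\ell)/\ell$. For fixed $m\ge1$, the same holds for $C_{\ell,m}$ with $\Lambda^{(m)}$ in place of $\Lambda$. The number of states within active distance $m$ of loops of length $\ell$ is tight.

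*Proof.* By Lemma 3.1 and the law of large numbers, the measure
$$\frac dn\sum_{s\text{ pivotal}}\delta_{(\iota(s),\,dg(s),\,\Delta(s))}$$
converges weakly in probability to $\sum_i\delta_i\otimes\mathrm{Leb}\otimes\mu_i$ on every bounded range of $dg$. Passing to subsequences, we may condition on $q$ and assume deterministic convergence.

First restrict to loops on which $\|\Delta\|\le R$, with $R$ a continuity point of the limit. By (11), there are $O(n/d)$ candidate states. A cyclic sequence of distinct pivotal states satisfying (11) is a loop with probability $(1+o(1))(d/n)^\ell$. Integrating out the gaps, the mean count tends to the correspondingly restricted version of
$$\frac1\ell\sum_{i_1,\dots,i_\ell}\prod_{j=1}^{\ell}\gamma\int|\Delta^{i_{j+1}}|\,d\mu_{i_j}=\frac{\gamma^\ell}\ell\operatorname{tr}\Lambda^\ell,\qquad i_{\ell+1}=i_1.$$
Disjoint loops are conditionally independent. A union of distinct intersecting loops has more arcs than states, so it contributes $O(d/n)$ to any factorial moment. The joint factorial moments therefore converge to the Poisson ones.

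By (2), the unconditional expected number of $\ell$-loops with $\max\|q(s)\|\in[u,u+1)$ is $O((1+u)^\ell e^{-cu})$. We may thus let $R\to\infty$.

For $C_{\ell,m}$, condition on a specified disjoint family of loops and reveal their descendants one generation at a time. While boundedly many states are exposed, each new pivotal state satisfying (11) is reached from a given parent with probability $(1+o(1))d/n$, independently over new states. An extra arc between exposed states, or a new state with two exposed active parents, has probability $o(1)$. The first $m$ generations hence converge to independent copies of the branching process, one per loop state. This gives tightness and inserts a factor $\chi_m$ at each loop state in the factorial moments. ∎

### C. Limit Law and Finite-Time Error Bound

We now return to the original random game.

**Theorem 4.1.** Under Assumption 2.1, suppose $D=\det(I-\gamma\Lambda)>0$. As $n\to\infty$:

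(a) $\mathbb P(N\ge1)\to\sqrt D$, and for each $j\ge0$,
$$\mathbb P(N=2^j)\to D\,\frac{(-\frac12\log D)^j}{j!}.$$

(b) The probability that (1) converges from every initialization tends to $De^{\gamma\operatorname{tr}\Lambda/2}$. The probability that it always converges to the same limit tends to $D$.

(c) W.h.p., either $N=0$, or the outcomes of every trajectory with $\|Q_0\|\le n$ are periodic from iteration $\log^4n$ onward. W.h.p., if $N=1$, all these trajectories satisfy
$$\|Q_k-Q_*\|_\infty\le\gamma^{\,k-\log^4n}\qquad(k\ge\log^4n).\tag{12}$$

*Proof.* Work first under $\tilde{\mathbb P}$, on the event of Proposition 4.2. At $H_\infty$, all radii (8) are $O((\log n)/d)$. They are $O(\eta/n)$ at states receiving no arc from $\operatorname{supp}H_\infty$. Since $H_\infty=\Phi(H_\infty)$, Lemma 3.3(a) shows that this support is a core of bounded size.

Let $\mathcal C$ consist of all loops and their descendants along active arcs. We claim that $H_j(s)$ is nonzero and encloses $\Delta(s)$ for every $j$ and every $s\in\mathcal C$. Each such $s$ receives an active arc from some $t\in\mathcal C$. The corresponding perturbation $\gamma\Delta(t)/d$ produces the outcome $\pi'$. It belongs to the box defining $H_0$, and to the box (8) whenever $H(t)$ encloses $\Delta(t)$. The claim follows by induction.

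Thus $\mathcal C\subseteq\operatorname{supp}H_\infty$. By Lemma 4.1(a), $\mathcal C$ is a disjoint union of loops with outgoing trees attached.

Proposition 4.1 and Lemma 4.1(b) give $U_{k+1}=\Gamma(U_k)\subseteq\operatorname{supp}H_\infty$ after $O(\log^{7/2}n)$ iterations. After boundedly many further steps, $U_k\subseteq\mathcal C$. Membership in $U_k$ rotates around each loop and is copied down its trees, so the outcomes are periodic.

The solutions of $\Gamma(U)=U$ are exactly the unions of whole components of $\mathcal C$. Every equilibrium gives such a set and is determined by it. Conversely, Lemma 4.1(c) turns each such set into a trajectory with constant outcomes, which converges to an equilibrium. Hence
$$N=2^{\sum_\ell C_\ell}.$$

If all loops have length one, every outcome sequence becomes constant, and every trajectory converges. This includes arbitrary initializations, which eventually enter $\{\|Q\|\le n\}$. If a longer loop exists, apply Lemma 4.1(c) to one of its states. The outcomes then change forever, so that trajectory does not converge. If there are no loops, $J_k=0$ after $O(\log^{7/2}n)$ iterations, and (6) gives (12).

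Since $p$ is arbitrary, these conclusions hold w.h.p., and the length of the longest loop is tight. By Lemma 4.2, $\sum_\ell C_\ell$ is asymptotically Poisson with mean
$$\sum_{\ell\ge1}\frac{\gamma^\ell}{\ell}\operatorname{tr}\Lambda^\ell=-\log D.$$
Now apply (4), which weights $j$ loops by $2^{-j}$. This gives (a), (c), and the second assertion of (b). The first assertion of (b) follows from
$$\tilde{\mathbb E}\big[2^{-C_1};\ C_\ell=0\text{ for all }\ell\ge2\big]\to e^{-\gamma\operatorname{tr}\Lambda/2}\,e^{\log D+\gamma\operatorname{tr}\Lambda}.\qquad∎$$

Unlike the bound in [1], the right side of (12) tends to zero and requires no condition on the iterates. When $N=0$, no trajectory converges. The next result treats the remaining discount factors.

**Theorem 4.2.** For every $\gamma\in(0,1)$,
$$\limsup_{n\to\infty}\mathbb P(N\ge1)\le\exp\Big(-\frac12\sum_{\ell\ge1}\frac{\gamma^\ell}\ell\operatorname{tr}\hat\Lambda^\ell\Big)<1.$$
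If $\gamma=\gamma_c<1$, then $\mathbb P(N\ge1)\to0$.

*Proof.* Fix $m$ and $\ell_0$. Under $\tilde{\mathbb P}$, the loops counted by $C_{\ell,m}$ for $\ell\le\ell_0$, together with their descendants, form a core of tight size that $\Gamma$ maps into itself. By Lemma 4.1, each subfamily of these loops gives a different equilibrium. Hence $N\ge2^{\sum_{\ell\le\ell_0}C_{\ell,m}}$ w.h.p. Apply (4) and Lemma 4.2, and let $m,\ell_0\to\infty$. The bound is below one because $\Lambda_{22}>0$ and $\chi_1>0$.

Let $\chi_\infty=\lim_m\chi_m$ and $y_i=\int(1-\chi_\infty)\,d\mu_i$. The branching property gives $\chi_\infty(\Delta)=\exp(-\gamma\sum_jy_j|\Delta^j|)$. Therefore $y\le\gamma\Lambda y$, with strict inequality in some coordinate unless $y=0$. If $\gamma\lambda=1$, multiplying by a positive left Perron eigenvector forces $y=0$. Then $\hat\Lambda=\Lambda$, and the series diverges. ∎

## V. NUMERICAL EXAMPLE

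Consider logistic rewards, for which $f=F(1-F)$. Substituting $u=F$ in Lemma 3.2 gives $a_k=(k-1)/(k+1)$ and $G=u^B(1+B(1-u))$. With $h_B=2\sum_{j=B}^{2B-1}1/j$, we obtain
$$\Lambda=\begin{bmatrix}0&a_Ah_B\\2a_B&2a_Aa_Bh_B\end{bmatrix}.$$
Hence
$$D=1-\kappa(\gamma+\gamma^2),\qquad\kappa=\operatorname{tr}\Lambda=\frac{4(A-1)(B-1)}{(A+1)(B+1)}\sum_{j=B}^{2B-1}\frac1j.$$

For $A=B=2$, we have $\kappa=10/27$, and Theorem 4.1 covers every discount factor. For $A=B=3$, we have $\kappa=47/60$ and $\gamma_c\approx0.736$. As both action counts grow, $\kappa\to4\log2$ and $\gamma_c$ tends to approximately $0.281$.

The table evaluates the limiting probabilities. It does not report simulations.

| Actions | $\gamma$ | An equilibrium exists | Every trajectory converges | All converge to one limit |
|---|---|---|---|---|
| $2\times2$ | 0.5 | 0.850 | 0.792 | 0.722 |
| $2\times2$ | 0.8 | 0.683 | 0.541 | 0.467 |
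| $2\times2$ | 0.99 | 0.520 | 0.325 | 0.270 |
| $3\times3$ | 0.7 | 0.260 | 0.089 | 0.068 |
| $3\times3$ | $\gamma_c$ | 0 | 0 | 0 |

The second row has the action counts and discount factor of the single-state experiment in [1]. With many states, the probability of a globally attracting equilibrium tends to exactly $7/15$, and nearly a third of the games have no equilibrium.

## VI. CONCLUSIONS

In large random Stackelberg games below the critical discount factor, global convergence and nonexistence of equilibrium both have positive limiting probability. These probabilities are determined by the jumps in value that occur when a player is indifferent. At the critical discount factor, equilibria are absent with high probability.

Above that value we have only an upper bound on the existence probability, and we do not claim that it remains zero. Finding the limit there is a natural next problem. Another is the range $\alpha\le1/2$, where two transition steps no longer spread a jump uniformly over the states.
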